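\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\PM}{\mathcal{P}_{\mathcal{M}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\macro}{\texttt{MACRO}}

\title{Convergence of \macro{} without Differentiating the Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \macro{} optimizer of An, Li, Goldfarb and Ma takes a Muon-type momentum step and then projects the weights onto a compact manifold. It reaches stationarity at the rate $\mathcal{O}(T^{-1/4})$. The existing proof rests on the fact that the nearest-point projection is twice continuously differentiable on a tubular neighborhood of the manifold. We give a short, self-contained proof that uses no regularity of the projection, not even uniqueness of the nearest point. One algebraic identity replaces this theory, and the rate follows by summing two one-step inequalities. The proof covers every compact $C^2$ manifold, where $C^3$ was assumed before, and does not require the steps to stay near the manifold.
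\end{abstract}

\section{Introduction}

Matrix optimizers such as Muon~\cite{muon} are increasingly combined with explicit constraints on the weights. An, Li, Goldfarb and Ma~\cite{macro} study this combination through \macro{}, which projects the momentum onto a tangent space, takes its matrix sign, and returns to the constraint manifold by a nearest-point projection. Their main theorem~\cite[Theorem~1]{macro} gives an $\mathcal{O}(T^{-1/4})$ stationarity rate on any compact $C^3$ manifold.

The obstacle in proving it is that the matrix sign of a tangent vector need not be tangent, so the usual descent inequality for retractions does not apply. The proof in~\cite{macro} imports a substitute from Yang and Lai~\cite{yanglai}, which is built in three stages. First, the projection is single-valued and $C^2$ on a tube around the manifold, and its derivative on the manifold is the tangent projector~\cite{absil,dudek}. Second, its first two derivatives are bounded on a smaller tube. Finally, the chain rule shows that the loss composed with the projection has a Lipschitz gradient there. Appendix~\ref{app:related} reviews other related analyses. The algorithm itself only ever selects a nearest point, which suggests the following question:

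\begin{center}
\fbox{\emph{Does convergence already follow from what it means to be a nearest point?}}
\end{center}

We show that it does. The paper makes two contributions.

\begin{enumerate}
\item \textbf{An Elementary Projection Step (Section~\ref{sec:projection}).} A nearest point is no farther from the trial point than the previous iterate is, and its residual is normal to the manifold. Inserted into one identity, these two facts replace all three stages above.

\item \textbf{A Short Convergence Proof (Section~\ref{sec:algorithm} and Appendix~\ref{app:proof}).} The rest is a Euclidean calculation, with one inequality for the loss and one for the momentum error. The latter is the known moving-average recursion~\cite{wang,ghadimi,guo}, which avoids the auxiliary momentum sequence and the geometric sums of~\cite{macro}. Both are proved here, and no cited result is used in the proof.
\end{enumerate}

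\section{Notation and Preliminaries}
\label{sec:notation}

\textbf{Notation.}
We work in $\mathbb{R}^{p\times n}$ with the Frobenius inner product. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. For linear maps on this space, $\|\cdot\|_{\mathrm{op}}$ is the norm induced by $\|\cdot\|_F$. The matrix $\msign(A)$ is obtained by replacing each nonzero singular value of $A$ by $1$. Hence $\|\msign(A)\|_2\le1$ and $\langle A,\msign(A)\rangle=\|A\|_*$.

\medskip\noindent
\textbf{Manifold Constraints.}
A $C^k$ manifold $\M\subset\mathbb{R}^{p\times n}$ is an embedded submanifold without boundary. That is, $\M$ is locally the zero set of a $C^k$ map $F$ with surjective derivative, and the kernel of that derivative is the tangent space. We write $\Pi_X$ for the orthogonal projector onto the tangent space at $X\in\M$. The Riemannian gradient of a loss $\L$ is $\nabla_{\M}\L(X)=\Pi_X\nabla\L(X)$. The set of points of $\M$ nearest to $Z$ in the Frobenius norm is $\PM(Z)$.

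We need only the following standard consequence of Taylor's formula.

\begin{lemma}[Tangent spaces and chords]
\label{lem:flat}
If $\M$ is a compact $C^2$ manifold, there is $\kappa<\infty$ such that for all $X,Y\in\M$,
\begin{equation}
\label{eq:flat}
\|\Pi_X-\Pi_Y\|_{\mathrm{op}}\le\kappa\|Y-X\|_F,
\qquad
\|(I-\Pi_X)(Y-X)\|_F\le\kappa\|Y-X\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take a small closed ball around a point of $\M$, with local equation $F=0$. Let $J$ be the Jacobian of $F$ and $J^+=J^\top(JJ^\top)^{-1}$. Both are $C^1$ on the ball, and $I-\Pi_X=J^+(X)J(X)$. This gives the first bound for $X,Y$ in the ball. The second follows because $F(X)=F(Y)=0$ and Taylor's formula give $J(X)(Y-X)=\mathcal{O}(\|Y-X\|_F^2)$. Now cover $\M$ by the interiors of finitely many such balls. There is $\delta>0$ such that any two points of $\M$ closer than $\delta$ share a ball. For all other pairs, $\kappa\ge2/\delta$ suffices.
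\end{proof}

\section{Constrained Training Algorithm and Convergence}
\label{sec:algorithm}

The task is to minimize $\L(W)=\EE_\xi[\ell(W,\xi)]$ over $W\in\M$. Given a radius $R>0$, a stabilizer $\epsilon\ge0$ and a norm $\|\cdot\|_{\M}$, \macro{} uses the direction map
\[
D(A)=\frac{R\,\msign(A)}{\|\msign(A)\|_{\M}+\epsilon},\qquad D(0)=0 .
\]
Choose $c_0,c_1>0$ with $c_0\|\cdot\|_F\le\|\cdot\|_{\M}\le c_1\|\cdot\|_2$, and put $a=R/(c_1+\epsilon)$ and $b=R/c_0$. The two properties of $\msign$ and the Cauchy--Schwarz inequality give, for every $A$,
\begin{equation}
\label{eq:direction}
\|D(A)\|_F\le b,
\qquad
a\|A\|_*\le\langle A,D(A)\rangle\le b\|A\|_F .
\end{equation}

\begin{algorithm}[h]
\caption{\macro{}~\cite{macro}}
\label{alg:macro}
\begin{algorithmic}[1]
\State \textbf{Input:} $W_0\in\M$, learning rate $\eta$, momentum $\beta$, horizon $T$
\For{$t=0,1,\dots,T-1$}
\State $G_t=\nabla\ell(W_t,\xi_t)$ \Comment{Fresh independent sample}
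\State $M_t=\beta M_{t-1}+(1-\beta)G_t$
\State $U_t=-\eta\,D(\Pi_{W_t}M_t)$ \Comment{Not tangent in general}
\State $W_{t+1}\in\PM(W_t+U_t)$ \Comment{Any measurable choice}
\EndFor
\end{algorithmic}
\end{algorithm}

The momentum may be started from $M_0=G_0$, as in the analysis of~\cite{macro}, or from $M_{-1}=0$.

\medskip\noindent
\textbf{Convergence analysis.}
The hypotheses are those of~\cite{macro}, with $C^3$ relaxed to $C^2$.

\begin{assumption}
\label{ass:manifold}
The constraint set $\M$ is a compact $C^2$ manifold.
\end{assumption}

\begin{assumption}
\label{ass:loss}
The loss satisfies $\L\ge\L^*$, and $\nabla\L$ is $L$-Lipschitz in the Frobenius norm. At every $W$,
\[
\EE_\xi\nabla\ell(W,\xi)=\nabla\L(W),
\qquad
\EE_\xi\|\nabla\ell(W,\xi)-\nabla\L(W)\|_F^2\le\sigma^2 .
\]
\end{assumption}

Let $\Gamma=\max_{\M}\|\nabla\L\|_F$, which is finite by compactness, and let $\Delta=\L(W_0)-\L^*$. We take $\Delta>0$, since otherwise $W_0$ is already stationary.

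\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:manifold} and~\ref{ass:loss} hold, and fix $c>0$. For any $T\ge1$, run Algorithm~\ref{alg:macro} with $\beta=1-1/\sqrt T$ and $\eta=c\sqrt{\Delta/(LT^{3/2})}$. Then
\begin{equation}
\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla_{\M}\L(W_t)\|_*
\le C\left(\frac{\sqrt{L\Delta}+\sigma}{T^{1/4}}+\frac{\kappa\Gamma\sqrt{\Delta/L}}{T^{3/4}}\right),
\end{equation}
where $C$ depends only on $a,b,c$. In particular, once $T\ge(\kappa\Gamma/L)^2$,
\[
\min_{0\le t<T}\EE\|\nabla_{\M}\L(W_t)\|_*\le2C\,(\sqrt{L\Delta}+\sigma)\,T^{-1/4}.
\]
\end{theorem}

\noindent
\textbf{Relation to the original statement.}
In~\cite{macro} the rate is written $\mathcal{O}(\sqrt{L\Delta}\,\sigma\,T^{-1/4})$. Theorem~\ref{thm:main} gives this for every problem with $\sigma>0$, because $\sqrt{L\Delta}+\sigma\le(2/m)\sqrt{L\Delta}\,\sigma$ whenever both factors are at least $m>0$. We keep the sum, since the product form cannot hold uniformly as $\sigma\to0$. Also, the learning rate is written there as $\Omega(\sqrt{\Delta/(LT^{3/2})})$. This must be read as $\Theta$, since larger learning rates need not converge. Appendix~\ref{app:scope} proves both claims.

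\section{Effect of the Projection on a Training Step}
\label{sec:projection}

The next lemma says that projecting removes the normal part of a step, up to a quadratic error. It holds for steps of any direction and any size.

\begin{lemma}[Projected step]
\label{lem:step}
Let $\M$ satisfy Assumption~\ref{ass:manifold}, and let $X\in\M$, $U\in\mathbb{R}^{p\times n}$ and $Y\in\PM(X+U)$. Then the realized step $V=Y-X$ satisfies
\[
\|V\|_F\le2\|U\|_F,
\qquad
\|V-\Pi_XU\|_F\le6\kappa\|U\|_F^2 .
\]
\end{lemma}

\begin{proof}
The point $Y$ minimizes $\|Z-(X+U)\|_F^2$ over $Z\in\M$, and its residual is $V-U$. Comparing with $Z=X$ gives $\|V-U\|_F\le\|U\|_F$, hence $\|V\|_F\le2\|U\|_F$. First-order optimality gives $\Pi_Y(V-U)=0$. Therefore
\begin{equation}
\label{eq:identity}
\boxed{\;V-\Pi_XU=(I-\Pi_X)V+(\Pi_X-\Pi_Y)(V-U).\;}
\end{equation}
By~\eqref{eq:flat}, the right side has norm at most $\kappa\|V\|_F^2+\kappa\|V\|_F\|U\|_F\le6\kappa\|U\|_F^2$.
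\end{proof}

The lemma lets us apply the ordinary Euclidean descent inequality to $\L$ along the realized step, so the composition $\L\circ\PM$ never appears. Its first bound also controls how far the gradient moves in one iteration, which is all that the momentum estimate needs. Appendix~\ref{app:proof} carries out these two calculations, and Table~\ref{tab:compare} compares the resulting proof with the existing one.

\begin{table}[h]
\centering
\small
\caption{Ingredients of the two convergence proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
& \textbf{Existing proof}~\cite{macro,yanglai} & \textbf{This proof}\\
\midrule
Nearest point & Unique in a tubular neighborhood & Any minimizer\\
Projection & $C^2$, with two bounded derivatives & Bounds~\eqref{eq:flat} and identity~\eqref{eq:identity}\\
Descent inequality & For $\L\circ\PM$, inside the tube & For $\L$, with any step\\
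Momentum error & Auxiliary sequence, two unrolled sums & One inequality, summed\\
Manifold & $C^3$ & $C^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{center}
\fbox{\parbox{0.92\linewidth}{\emph{\textbf{Key Takeaway:} The projection residual is exactly normal at the new iterate, hence nearly normal at the old one. This fact can replace the smoothness theory of the projection.}}}
\end{center}

\section{Conclusions}

We proved the $\mathcal{O}(T^{-1/4})$ rate of \macro{} from Taylor's formula, the optimality of a nearest point, and two summed inequalities. The argument needs no tubular neighborhood and no derivative of the projection. It also shows that the geometry of the manifold enters the bound only at order $T^{-3/4}$.

\appendix

\section{Related Works}
\label{app:related}

\paragraph{Manifold-constrained Muon.}
The algorithm and its convergence theorem are due to An et al.~\cite{macro}. Their proof follows Yang and Lai and cites an earlier version of~\cite{yanglai} for the descent inequality. In the August 2026 version, that inequality comes from Lemma~4.2 and Proposition~4.3, together with the $C^2$ regularity of the projection~\cite[Lemma~4]{absil}. That version also treats $C^2$ manifolds when a $C^2$ return map is supplied, but it verifies this for the nearest-point projection on $C^3$ manifolds. Solonko et al.~\cite{skewon} analyze exactly tangent, deterministic steps on the Stiefel manifold and take the descent inequality as an assumption.

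\paragraph{Estimates for the nearest-point projection.}
Estimates of the type in Lemma~\ref{lem:step} are known. Deng and Hu~\cite[Lemma~4.3]{denghu} derive one from the smoothness of the projection. Ding, Li and Zhang~\cite[Lemma~5.10]{ding} give bounds on compact $C^3$ manifolds that allow a normal component and non-unique nearest points. The bounds~\eqref{eq:flat} are classical; see~\cite{federer}, and~\cite{andersson} for related comparisons between a manifold and its tangent spaces. Our contribution is to obtain the estimate directly from~\eqref{eq:identity}, and so remove the regularity theory from the convergence proof. We know of no source for this derivation, although it may be folklore.

\paragraph{Normalized momentum methods.}
The plan of bounding the gradient by the decrease in loss plus the momentum error is that of Cutkosky and Mehta~\cite{cutkosky}. It was adapted to Muon in~\cite{lihong,shen}, and we keep it. The second-moment inequality~\eqref{eq:recursion} below is the moving-average recursion of Wang, Fang and Liu~\cite{wang}; see also~\cite{ghadimi}. Guo et al.~\cite{guo} used it to simplify the analysis of Adam-type methods.

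\section{Theoretical Supplementary Materials}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Write $\alpha=1-\beta=T^{-1/2}$, $\Pi_t=\Pi_{W_t}$, $g_t=\nabla\L(W_t)$ and $V_t=W_{t+1}-W_t$. Put $h=b\eta$. By~\eqref{eq:direction} and Lemma~\ref{lem:step},
\begin{equation}
\label{eq:steps}
\|U_t\|_F\le h,\qquad \|V_t\|_F\le2h,\qquad \|V_t-\Pi_tU_t\|_F\le6\kappa h^2 .
\end{equation}
Let $E_t=M_t-g_t$ be the momentum error, and let $S=\big(\frac1T\sum_{t=0}^{T-1}\EE\|E_t\|_F^2\big)^{1/2}$.

\medskip\noindent
\textbf{Loss.}
Put $K=2L+6\kappa\Gamma$. Since $\nabla\L$ is $L$-Lipschitz,
\begin{align*}
\L(W_{t+1})-\L(W_t)
&\le\langle g_t,V_t\rangle+\tfrac L2\|V_t\|_F^2\\
&\le\langle\Pi_tg_t,U_t\rangle+Kh^2\\
&\le-a\eta\|\Pi_tM_t\|_*+h\|E_t\|_F+Kh^2\\
&\le-a\eta\|\Pi_tg_t\|_*+2h\|E_t\|_F+Kh^2 .
\end{align*}
The second line uses~\eqref{eq:steps}. The third uses $g_t=M_t-E_t$ and~\eqref{eq:direction} with $A=\Pi_tM_t$. The fourth uses the triangle inequality and~\eqref{eq:direction} with $A=\Pi_tE_t$. Sum over $t$, take expectations and divide by $hT$. By Cauchy--Schwarz,
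\begin{equation}
\label{eq:loss}
\frac ab\cdot\frac1T\sum_{t=0}^{T-1}\EE\|\nabla_{\M}\L(W_t)\|_*
\le\frac{\Delta}{hT}+2S+2Lh+6\kappa\Gamma h .
\end{equation}

\noindent
\textbf{Momentum error.}
We have
\[
E_{t+1}=\beta(E_t+g_t-g_{t+1})+\alpha(G_{t+1}-g_{t+1}).
\]
Given $\xi_0,\dots,\xi_t$, the second term has mean zero, while the first is fixed and has norm at most $\beta\|E_t\|_F+\alpha(2Lh/\alpha)$. Since $\alpha+\beta=1$, convexity of the square gives
\begin{equation}
\label{eq:recursion}
\EE\|E_{t+1}\|_F^2\le\beta\,\EE\|E_t\|_F^2+\frac{4L^2h^2}{\alpha}+\alpha^2\sigma^2 .
\end{equation}
For either initialization, $\EE\|E_0\|_F^2\le\sigma^2+\|g_0\|_F^2\le\sigma^2+2L\Delta$. The last step holds because $\L^*\le\L(W_0-g_0/L)\le\L(W_0)-\|g_0\|_F^2/(2L)$. Add this bound to the sum of~\eqref{eq:recursion} over $0\le t\le T-2$, and multiply by $1/T=\alpha^2$:
\[
S^2\le\beta S^2+\frac{4L^2h^2}{\alpha}+2\alpha^2(\sigma^2+L\Delta),
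\qquad\text{so}\qquad
S^2\le\frac{4L^2h^2}{\alpha^2}+2\alpha(\sigma^2+L\Delta).
\]

\noindent
\textbf{Rate.}
With $h=bc\sqrt{\Delta/L}\,T^{-3/4}$,
\[
\frac{\Delta}{hT}=\frac{\sqrt{L\Delta}}{bc\,T^{1/4}},
\qquad
Lh\le\frac{Lh}{\alpha}=\frac{bc\sqrt{L\Delta}}{T^{1/4}},
\qquad
S\le\frac{(2bc+\sqrt2)\sqrt{L\Delta}+\sqrt2\,\sigma}{T^{1/4}} .
\]
Substituting into~\eqref{eq:loss} proves~\eqref{eq:main}. If $T\ge(\kappa\Gamma/L)^2$, the second term of~\eqref{eq:main} is at most the first, which gives the last claim.
\end{proof}

\subsection{Discussion of the Statement of Theorem~\ref{thm:main}}
\label{app:scope}

The proof above does not depend on this subsection.

\paragraph{The learning rate and the dependence on $\sigma$.}
Let $\M$ be the unit circle in $\mathbb{R}^{1\times2}$, with $R=1$ and $\|\cdot\|_{\M}=\|\cdot\|_F$. Use exact gradients of $\L(W)=\frac12\|W-(1,0)\|_F^2$, so that $L=1$. At $W=(\cos\varphi,\sin\varphi)$ we have $\|\nabla_{\M}\L(W)\|_*=|\sin\varphi|$. The matrix sign of a nonzero row vector is its normalization. Each iteration therefore changes $\varphi$ by $0$ or $\pm\theta(\eta)$, where $\theta(\eta)=\arctan(\eta/(1+\epsilon))$.
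\begin{itemize}
\item Take $\eta=1+\epsilon$, which is $\Omega(T^{-3/4})$, and $\varphi_0=\pi/8$. Then $\varphi_t\in\pi/8+(\pi/4)\mathbb{Z}$, so the gradient norm never falls below $\sin(\pi/8)$. A lower bound on $\eta$ alone does not give convergence.

\item Take $\eta=T^{-3/4}$, which corresponds to $c=\Delta^{-1/2}$. Choose $\varphi_0$ outside the countable set $\bigcup_{T\ge1}\big(\pi\mathbb{Z}+\theta(T^{-3/4})\mathbb{Z}\big)$. Then $\min_{t<T}|\sin\varphi_t|>0$ for every $T$, although Assumption~\ref{ass:loss} holds for every $\sigma\ge0$. No bound proportional to $\sigma$ can hold uniformly as $\sigma\to0$.
\end{itemize}

\paragraph{The spectral sphere.}
Assumption~\ref{ass:manifold} covers the Frobenius sphere and both oblique manifolds of~\cite{macro}. As noted there, the spectral sphere is not a smooth manifold, so it lies outside both the original theorem and ours. An extension to it is suggested informally in~\cite{macro}, but the conclusion can fail. Take $\L(W)=\frac12\|W-2I\|_F^2$ on $\{W\in\mathbb{R}^{2\times2}:\|W\|_2=1\}$. Wherever the top singular value is simple, with singular vectors $u,v$, the Riemannian gradient is $W-2I-\lambda uv^\top$ for some scalar $\lambda$. It maps a unit vector $z\perp v$ to $Wz-2z$, which has length at least $1$. Hence $\|\nabla_{\M}\L(W)\|_*\ge1$ at every such point.

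\paragraph{Rougher manifolds.}
Suppose $\M$ is compact and only $C^{1,\gamma}$, with $0<\gamma\le1$. The proof of Lemma~\ref{lem:flat} then gives~\eqref{eq:flat} with exponents $\gamma$ and $1+\gamma$, and identity~\eqref{eq:identity} gives the error $6\kappa\|U\|_F^{1+\gamma}$. The only change in~\eqref{eq:loss} is that the last term becomes $6\kappa\Gamma h^\gamma=\mathcal{O}(T^{-3\gamma/4})$. The rate $\mathcal{O}(T^{-1/4})$ therefore persists for all $\gamma\ge1/3$. By contrast, a manifold with unique nearest points throughout a neighborhood must be $C^{1,1}$~\cite[Theorem~B]{leobacher}. The proof thus applies even when the tube used in the existing argument does not exist.

\end{document}
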